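# Best-Response Learning in α-Fair Kelly Networks: Convergence, Cycles and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kelly network, each agent bids on every link of a route, links are shared in proportion to the bids, and an agent's rate is its smallest allocation. We determine when α-fair agents learn the Nash equilibrium by synchronous best responses. With equal link capacities, bids converge on every network if and only if α ≥ 1. The convergence is linear, needs no minimum bid, and survives arbitrary fixed delays. With two distinct capacities, finding an approximate equilibrium is PPAD-hard for every α. A known logarithmic payment rule removes this barrier: under it, best responses converge on every network, with arbitrary capacities, again if and only if α ≥ 1.

**Keywords:** Kelly mechanism, networks, α-fair allocation, best-response dynamics, PPAD.

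## 1 Introduction

Proportional allocation was proposed by Kelly [1] to share the links of a network, and α-fair utilities [2] were introduced for the same setting. When agents take prices as given, the equilibrium solves a convex program and simple decentralized algorithms reach it [3]. Johari and Tsitsiklis [4] studied agents who bid on each link and anticipate their effect on prices. They showed that Nash equilibria retain 3/4 of the optimal welfare on every network. This raises the question of whether strategic agents can reach such an equilibrium.

For one link, Mboulou-Moutoubi et al. [5] proved linear convergence of synchronous best responses under minimum-bid conditions, for α ∈ {1, 2} and for two agents with α = 0; see also [6]. Their simulations suggest convergence for α > 1/2. They ask for the region of convergence in α, and for an extension to coupled resources.

The closest results for several resources concern agents who divide a fixed budget. For utilities that are additive across resources, Caballero et al. [7] proved convergence of sequential best responses for α ∈ [1, 2]. Ghosh [8] showed that this interval is sharp in continuous time. He also proved continuous-time convergence for perfect complements, whose equilibria were studied in [9], and for the one-link Kelly game. These results do not cover networks in which agents pay for their bids, or undamped simultaneous updates along routes.

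**Contributions.** We answer both questions of [5] for networks with fixed routes, without a minimum bid. The table states when synchronous best responses converge on every network and from every initial profile.

| Payment | Equal capacities | Arbitrary capacities |
|---|---|---|
| Linear (Kelly) | if and only if α ≥ 1 | approximate equilibrium is PPAD-hard for every α |
| Logarithmic [10, 11] | if and only if α ≥ 1 | if and only if α ≥ 1 |
| None (budgets only) | always | always |

To our knowledge, these are the first global convergence theorem for synchronous best responses and the first hardness theorem for the network game of [4], which we take with the positive reservation parameter of [5].

## 2 Problem formulation

There are $n$ agents and finitely many links. Link $l$ has capacity $C_l>0$ and reservation $\delta_l>0$. Agent $i$ has a nonempty set of links $R_i$, called its route, and a budget $c_i>0$.

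**Bidding and Allocation.** Agent $i$ submits bids $z_{il}\ge0$, $l\in R_i$, with $\sum_l z_{il}\le c_i$. Its rate is

$$x_i(\mathbf z)=\min_{l\in R_i}\frac{C_lz_{il}}{P_l},\qquad P_l=z_{il}+s_{il},\qquad s_{il}=\delta_l+\sum_{j\ne i}z_{jl}.$$

Sums over agents and links always range over incident pairs.

**Utility Function.** Let $V_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ge0$, $\alpha\ne1$, and $V_1=\log$. Given a weight $a_i>0$ and a price $\lambda\ge0$, the payoff is

$$\varphi_i(\mathbf z)=a_iV_{\alpha_i}(x_i(\mathbf z))-\lambda\sum_{l\in R_i}p(z_{il},s_{il}).$$

The Kelly mechanism uses the *linear* payment $p(z,s)=z$. We also consider the *logarithmic* payment $p(z,s)=s\log(1+z/s)$, which belongs to the efficient mechanisms of Maheswaran and Başar [10] and Yang and Hajek [11]. It never exceeds the bid, so it respects the budget.

**Definition 1 (Nash Equilibrium).** A feasible profile $\mathbf z$ is an ε-Nash equilibrium (ε-NE) if $\varphi_i(\mathbf z)\ge\varphi_i(\mathbf z_i',\mathbf z_{-i})-\varepsilon$ for every $i$ and every feasible $\mathbf z'_i$. An NE is a 0-NE.

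## 3 Main Results

In the Synchronous Best Response Dynamic (SBRD), an agent observes only the aggregate bids on its own route.

**Algorithm 1 (SBRD).** In each round $t=0,1,\dots$, every agent $i$ simultaneously:

1. observes $s_{il}(t)$ for $l\in R_i$;
2. sets $\mathbf z_i(t+1)$ to its best response to these values.

We prove convergence in three regimes. Each comes with a positive, nonincreasing *spending function* $W_i$.

- **(A)** Linear payments, $\lambda>0$, all capacities equal to $C$, and all $\alpha_i\ge1$. Here $W_i(x)=\min\{c_i,\ \frac{a_i}{\lambda}x^{1-\alpha_i}(1-x/C)\}$.
- **(B)** Logarithmic payments, $\lambda>0$, arbitrary capacities, and all $\alpha_i\ge1$. Here $W_i(x)=\min\{c_i,\ \frac{a_i}{\lambda}x^{1-\alpha_i}\}$.
- **(C)** $\lambda=0$, with arbitrary capacities and $\alpha_i$. Here $W_i(x)=c_i$.

**Lemma 1 (Best Response Operator).** *In every game of Section 2, the best response is unique and has the form*

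$$z_{il}=\frac{s_{il}\,x}{C_l-x},\qquad l\in R_i,\tag{1}$$

*for a target rate $x\in[0,\min_{l\in R_i}C_l)$. In regimes (A)–(C), $x$ is the unique positive solution of*

$$\sum_{l\in R_i}\frac{s_{il}\,x}{C_l-x}=W_i(x).\tag{2}$$

Write $\hat x_i(t)$ for the target rate that produces $\mathbf z_i(t)$. Stars denote equilibrium values, and $Z_i^*=\sum_lz_{il}^*$. Define

$$f(u)=u-1-\log u,\qquad \Phi(\mathbf z)=\sum_{i,l}\frac{z^*_{il}s^*_{il}}{P^*_l}\,f\!\left(\frac{z_{il}}{z^*_{il}}\right),\qquad q=1-\min_{i,l}\frac{\delta_l}{s^*_{il}}<1.$$

In regimes (A)–(C), all bids are positive after one round, so we may assume positive initial bids.

**Theorem 1 (SBRD Convergence).** *In regimes (A)–(C), every network has a unique NE $\mathbf z^*$, and the following hold.*

1. *The SBRD converges linearly from every initial profile: $\Phi(\mathbf z(t))\le q^t\,\Phi(\mathbf z(0))$.*
2. *If $z_{il}(0)=c_i/|R_i|$ and routes have at most $R$ links, then*
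$$\frac1T\sum_{t=1}^T\sum_iZ_i^*\,f\!\left(\frac{x_i^*}{\hat x_i(t)}\right)\le\frac{1+\log R}{T}\sum_ic_i.$$
3. *Convergence remains linear if $\mathbf z_i(t)$ is the best response to the delayed bids $z_{jl}(t-d_{ijl})$, for any fixed integers $d_{ijl}\ge1$. One may also take $d_{ijl}=0$ for $j<i$, which covers round-robin updates.*

The next two theorems show that the hypotheses on α and on the capacities are needed.

**Theorem 2 (Cycles for α < 1).** *For every $\alpha\in[0,1)$ and either payment rule, there is a network with unit capacities, $\lambda=1$ and all $\alpha_i=\alpha$ on which the SBRD has a nonconstant periodic orbit.*

**Theorem 3 (Hardness with Two Capacities).** *Fix $\alpha\ge0$ and rational numbers $0<C<C'$. There is a constant $\varepsilon>0$ such that finding an ε-NE is PPAD-hard for linear payments, $\lambda=1$, all $\alpha_i=\alpha$, and capacities in $\{C,C'\}$. This holds with at most three links per route, at most four agents per link, budgets that never bind, and all numerical data drawn from a fixed finite set of rationals.*

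The proofs are in the appendices. For Theorem 1, we split a round into aggregation at the links and response by the agents, and show that neither step increases the divergence from equilibrium. Divergences of this type are standard for proportional response in Fisher markets [12]. Here the factor $s^*_{il}/P^*_l$ accounts for price anticipation.

For Theorem 2, we prescribe periodic behavior and solve for a network that sustains it, a general approach also used in [8]. One large agent makes some links react with a lag of two rounds, while the others react after one. The two lags together sustain an oscillation.

For Theorem 3, a chain of links with alternating capacities transmits changes of rate exactly, but damps changes of price in the opposite direction. It therefore acts as a one-way wire. Relay gadgets serve a similar purpose in the hardness proof for network Cournot competition [13].

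**Remarks.**

(a) The bound in part 2 of Theorem 1 does not depend on the capacities or the reservations. It stays informative as $\delta_l\to0$, when $q$ may approach 1.

(b) In regime (B) with slack budgets, the limit is nearly efficient. Equation (2) reads $a_i(x_i^*)^{-\alpha_i}=\lambda\sum_{l\in R_i}P_l^*/C_l$, and link $l$ has unused capacity $C_l\delta_l/P_l^*$. By concavity, no feasible rate vector improves $\sum_ia_iV_{\alpha_i}(x_i^*)$ by more than $\lambda\sum_l\delta_l$. In regime (C), the same argument shows that $\sum_ic_i\log x_i^*$ is within $\sum_l\delta_l$ of its maximum.

(c) Unless PPAD is solvable in polynomial time, Theorem 3 excludes every polynomial-time update rule that reaches an ε-NE in polynomially many rounds. Our constant ε is not explicit.

(d) The networks in Theorem 2 are large and have link-dependent reservations. We do not claim that their periodic orbits are attracting.

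## 4 Conclusion

On networks, the threshold for global convergence of best responses is proportional fairness, α = 1, rather than the value 1/2 suggested by one-link simulations. Under Kelly's linear payment, unequal capacities make the equilibrium itself intractable. Under logarithmic payments, with the same bids, feedback and allocation rule, agents with α ≥ 1 and slack budgets reach a nearly efficient allocation on every network. It remains open whether the cycles for α just below 1 can be made attracting, and whether convergence survives time-varying delays.

## 5 Appendix: Proof of Theorem 1

*Proof of Lemma 1.* The bids (1) are the smallest that give rate $x$. Their sum $E(x)$ increases strictly from 0 to ∞. If $\lambda=0$, the agent maximizes $x$, so $E(x)=c_i$ and (1) is forced.

If $\lambda>0$, any excess over (1) is costly. The total payment, before multiplication by λ, is then strictly convex in $x$, with derivative

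$$\sum_l\frac{s_{il}C_l}{(C_l-x)^2}\quad\text{(linear)},\qquad\sum_l\frac{s_{il}}{C_l-x}\quad\text{(logarithmic)}.\tag{3}$$

This gives uniqueness. The derivative (3) equals $E(x)/(x(1-x/C))$ in regime (A) and $E(x)/x$ in regime (B). Equating λ times this derivative to $a_ix^{-\alpha_i}$, and imposing $E(x)\le c_i$, gives (2). ∎

*Proof of Theorem 1.* By (2), best responses are continuous and positive. Brouwer's theorem gives an NE $\mathbf z^*$ with positive bids. Put

$$y^*_{il}=\frac{z^*_{il}}{P_l^*}=\frac{x_i^*}{C_l},\qquad w_{il}=\frac{z^*_{il}s^*_{il}}{P^*_l}=(1-y_{il}^*)z_{il}^*=y_{il}^*s_{il}^*.$$

**The agents' step.** Fix an agent and drop its index. Let $(z_l)$ be its best response to arbitrary positive values $(s_l)$. Let $x$ be the target rate and $\xi=\log(x/x^*)$. By (1), $z_l/(z_l+s_l)=y_l^*e^\xi$. Hence

$$w_l\left(\frac{z_l}{z_l^*}-\frac{s_l}{s_l^*}\right)=z_l-y_l^*(z_l+s_l)=z_l(1-e^{-\xi}).$$

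Moreover,

$$\log\frac{z_l/z_l^*}{s_l/s_l^*}=\xi-\log\frac{1-y_l^*e^\xi}{1-y_l^*}\ge\frac{\xi}{1-y_l^*},$$

because the middle expression is convex in ξ and the right side is its tangent at 0. Since $\sum_lz_l=W(x)$ and $Z^*=W(x^*)$, we obtain

$$\begin{aligned}\sum_lw_l\left[f\!\left(\frac{z_l}{z_l^*}\right)-f\!\left(\frac{s_l}{s_l^*}\right)\right]&\le W(x)(1-e^{-\xi})-Z^*\xi\\&=\big(W(x)-W(x^*)\big)(1-e^{-\xi})-Z^*f(e^{-\xi})\\&\le-Z^*f(x^*/x).\end{aligned}\tag{4}$$

The last step uses that $W$ is nonincreasing.

**The links' step.** The ratio $s_{il}/s^*_{il}$ is an average of 1 and the ratios $z_{jl}/z^*_{jl}$, $j\ne i$, with weights $\delta_l/s^*_{il}$ and $z^*_{jl}/s^*_{il}$. Since $f$ is convex and $f(1)=0$,

$$w_{il}\,f\!\left(\frac{s_{il}}{s^*_{il}}\right)\le\sum_{j\ne i}\frac{z^*_{il}z^*_{jl}}{P_l^*}f\!\left(\frac{z_{jl}}{z^*_{jl}}\right).\tag{5}$$

When we sum over $i$, the coefficient of $f(z_{jl}/z^*_{jl})$ is $z^*_{jl}(s^*_{jl}-\delta_l)/P_l^*\le q\,w_{jl}$. Combining (4) and (5) gives

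$$\Phi(\mathbf z(t+1))\le q\,\Phi(\mathbf z(t))-\sum_iZ_i^*f\!\left(\frac{x_i^*}{\hat x_i(t+1)}\right).\tag{6}$$

This proves part 1. Applied to any other NE, it also proves uniqueness.

For part 2, sum (6) over $t$. Since $w_{il}\le z^*_{il}\le c_i$,

$$\Phi(\mathbf z(0))\le\sum_i\Big(c_i-Z_i^*+\sum_lz_{il}^*\log\frac{|R_i|z_{il}^*}{c_i}\Big)\le(1+\log R)\sum_ic_i.$$

For part 3, let $d$ be the largest delay and choose $\theta>1$ with $q\theta^d<1$. Inequalities (4) and (5) hold for the delayed bids. Multiplying by $\theta^t$ and summing gives

$$\sum_{t=1}^T\theta^t\Phi(\mathbf z(t))\le K_0+q\theta^d\sum_{t=1}^T\theta^t\Phi(\mathbf z(t)),$$

where $K_0$ accounts for the initial history and does not depend on $T$. Thus $\Phi(\mathbf z(t))=O(\theta^{-t})$. ∎

## 6 Appendix: Proof of Theorem 2

For $\alpha=0$, take one link with $\delta=1/4$ and four agents with $a_i=c_i=1$. The best response is $(\sqrt s-s)_+$ for linear payments and $(1-s)_+$ for logarithmic payments. The common bid alternates between 0 and 1/4 in the first case, and between 0 and 3/4 in the second.

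Now let $0<\alpha<1$ and $\omega=1/\alpha$. With unit capacities, (1) reads $z_{il}(t+1)=g_i(t)s_{il}(t)$, where we call $g=x/(1-x)$ the *gain*. By (3), a positive gain is an unconstrained best response exactly when

$$\sum_{l\in R_i}s_{il}(t)=a_iG(g_i(t)),\qquad G(g)=g^{-\alpha}(1+g)^{\alpha-\nu}.\tag{7}$$

Here $\nu=2$ for linear payments and $\nu=1$ for logarithmic payments.

We will prescribe periodic gains that are powers of a large number Λ. For each phase of the period, we build a type of link that dominates the left side of (7) at that phase only. We then solve (7) for the reservations.

### Step 1: the exponents

Choose constants in the following order:

- $\gamma\in(0,1/2)$ with $(1+\gamma)(1+3\gamma)\le\omega$;
- an integer $J$ with $(\gamma J)^{-\gamma}\le1/4$, and $\eta=\min\{\gamma/2,(2/J)^\gamma\}$;
- an integer $K$ with $K\eta>(\omega+4)(J+1)$;
- a sufficiently large even period $T$.

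Define a $T$-periodic function $h$ by

$$h(0)=0,\qquad h(-1)=1,\qquad h(-j)=\min\{1,(j/J)^\gamma\}\quad(2\le j<T).$$

Then $h=1$ on $[1,T-J]$, and $h\ge\eta$ away from multiples of $T$.

Fix a phase $\tau\in\{-T+1,\dots,0\}$. Its *lag* is $\ell=2$ if $\tau=-1$ and $\ell=1$ otherwise. Let $\kappa=(1+\gamma)h(\tau)$, except that $\kappa=\gamma$ for $\tau=0$. Let $\kappa'=(h(\tau)+\kappa)/2$. Then

$$h(\tau)<\kappa'<\kappa\le1+\gamma<\omega,\qquad\kappa'\ge\eta.$$

Let $D=\{0\}\cup\{\tau-\ell k:1\le k\le K\}\subset\mathbb Z_T$. Put $n_0=\kappa$, and $n_j=\kappa'$ for the other $j\in D$. Define

$$e(t)=\max_{j\in D}\{n_j-\omega h(t-j)\},\qquad\psi(t)=\max_{k\ge0}\sum_{r=1}^ke(t-\ell r).$$

We have $-\omega\le e\le2$, and $e\le1+\gamma-\omega<0$ at all but $(K+1)J$ residues. For large $T$, the sum of $e$ over one period of any progression of step ℓ is therefore negative. So ψ is finite and periodic, and

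$$\psi(t+\ell)=\max\{0,\ \psi(t)+e(t)\}.\tag{8}$$

**Lemma 2.** *On $D\times\mathbb Z_T$, the function $n_j+\psi(t)-h(t-j)$ has a unique maximum, at $(j,t)=(0,\tau)$.*

*Proof.* Put $\chi(t)=\psi(t)-\psi(\tau)+h(\tau)$. Split a period into

$$I=[\tau-\ell K-J,\ \tau),\qquad O=[\tau,\ \tau+T-\ell K-J).$$

On $O$ we have $h(t-j)=1$ for all $j\in D\setminus\{0\}$, so $e(t)=\kappa-\omega h(t)$. Since $\kappa'<\kappa$, it suffices to prove that $\chi<0$ on $I$ and $\chi<h$ on $O\setminus\{\tau\}$. Note that $e(\tau-\ell k)\ge\kappa'$ for $1\le k\le K$, so $\psi(\tau)\ge K\kappa'$.

*Case 1: $t=\tau-\ell k\in I$.* By (8), $\psi(\tau)-\psi(t)$ is at least $k\kappa'>h(\tau)$ if $k\le K$, and at least $K\eta-\omega J>1$ otherwise. Hence $\chi(t)<0$.

*Case 2: $\tau=-1$ and $t$ is even.* The value $\psi(t)$ is at most the sum of the positive parts of $e$ over the even residues. The term $j=0$ contributes at most $2J$ to this sum. The other $j\in D$ are odd, so at even times their terms are at most $\kappa'-\eta$ on $I$ and negative on $O$. Thus $\psi(t)\le(K+J)(\kappa'-\eta)+2J$, and $\chi(t)\le1+4J-K\eta<0$.

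*Case 3: $t=\tau+\ell k\in O$ with $k\ge1$.* Iterate (8) from τ. If ψ vanishes along the way, then $\psi(t)\le2J$ and $\chi(t)<0$. Otherwise $\chi(t)$ equals

$$\tilde\chi(t)=h(\tau)+\sum_{r=0}^{k-1}\big(\kappa-\omega h(\tau+\ell r)\big).$$

It remains to show $\tilde\chi(t)<h(t)$. If $\tau=-1$, all values of $h$ involved equal 1, and every summand is negative. If $\tau=0$, then $\tilde\chi(t)\le\gamma<1=h(t)$.

Let $\tau=-j$ with $j\ge2$. For $1\le u\le j$ we have $h(-u)\ge h(\tau)(u/j)^\gamma$. For $0\le i<j$, the average of $(u/j)^\gamma$ over $i<u\le j$ is at least $1/(1+\gamma)$. By the choice of γ,

$$\tilde\chi(-i)\le h(\tau)\big(1-2\gamma(j-i)\big).$$

For $i\ge1$ this is less than $h(-i)$, since $(i/j)^\gamma\ge1-\gamma\log(j/i)\ge1-\gamma(j-i)$.

For $i=0$, using the actual value $h(-1)=1$ improves the bound by at least $1-h(\tau)$. So

$$\tilde\chi(0)\le2h(\tau)(1-\gamma j)-1\le-\tfrac12,$$

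because $\gamma j<1$ implies $h(\tau)\le1/4$. Finally, for $t\ge1$ in $O$, we have $\tilde\chi(t)\le-\frac12+\kappa<1=h(t)$. ∎

### Step 2: one link of type τ

Let $B=3T+5$ and $g(t)=\Lambda^{-B-\omega h(t)}$. A *small agent of class* $j\in\mathbb Z_T$ has gain $g(t-j)$. One *large agent* has constant gain $\Lambda^B$.

A link of type τ carries $N_j$ agents of each class $j\in D$. If $\ell=1$, take $N_j=\lceil\Lambda^{B+n_j}\rceil$. If $\ell=2$, take $N_j=\lceil\Lambda^{n_j}\rceil$ and add the large agent.

Give the link reservation 1, and consider the recursion $z_i(t+1)=g_i(t)s_i(t)$ with equal bids within each class. Since $N_j\ge2$, every small agent has $s_i\in[P/2,P]$. The total bid $Y$ of the small agents therefore satisfies $Y(t+1)\asymp\Lambda^{e(t)-(\ell-1)B}P(t)$, where ≍ hides factors independent of Λ. The large agent bids $\Lambda^B(1+Y(t+1))$ at time $t+2$. Hence

$$\begin{aligned}P(t+1)&\asymp1+\Lambda^{e(t)}P(t)&&(\ell=1),\\P(t+2)&\asymp\Lambda^B+\Lambda^{e(t)}P(t)+\Lambda^{e(t+1)-B}P(t+1)&&(\ell=2).\end{aligned}\tag{9}$$

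We claim that the recursion has a $T$-periodic solution with

$$P(t)=\Lambda^{(\ell-1)B+\psi(t)+o(1)}\qquad(\Lambda\to\infty).\tag{10}$$

For small $\zeta>0$, define $\psi_\zeta$ like ψ, with $e+\zeta$ in place of $e$. Then $0\le\psi_\zeta\le\psi+T\zeta\le3T$. Put $\bar P(t)=\Lambda^{(\ell-1)B+\zeta+\psi_\zeta(t)}$. By (8) for $\psi_\zeta$ and the choice of $B$, each term on the right of (9), evaluated at $\bar P$, is at most $\Lambda^{-\zeta}\bar P(t+\ell)$. For large Λ, induction shows that every solution started from zero bids satisfies $P\le\bar P$.

The recursion is monotone, so the solutions started from zero at time $-kT$ increase with $k$. Their limit is a $T$-periodic solution bounded by $\bar P$. Iterating (9) for at most $T$ steps gives the lower bound in (10). Since ζ is arbitrary, the claim follows.

Write $s_j^\tau(t)$ for the value of $s_i(t)$ seen by class $j$ in this solution.

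### Step 3: the network

Take the large agent and $N$ agents of each class, where $N$ exceeds every $N_j$. For each τ, each shift $\sigma\in\mathbb Z_T$, and each way to select $N_j$ agents from class $j+\sigma$ for all $j\in D$, create a link of type τ with reservation $\delta_\tau$. On this link, use the periodic solution of Step 2, delayed by σ and multiplied by $\delta_\tau$. All bids then follow the prescribed gains, and it remains to satisfy (7).

Give the small agents weight 1. By symmetry it suffices to consider an agent of class 0. Let $M_\tau$ be the number of links of type τ with a given shift. Then (7) is the square linear system

$$\sum_\tau H_{t\tau}\delta_\tau=1\quad(t\in\mathbb Z_T),\qquad H_{t\tau}=\frac{M_\tau}{N\,G(g(t))}\sum_{j\in D}N_j\,s_j^\tau(t+j),$$

where $D$ and $N_j$ depend on τ. We have $G(g(t))\asymp\Lambda^{\alpha B+h(t)}$. By (10), up to a positive factor independent of $t$,

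$$H_{t\tau}=\Lambda^{\max_{j\in D}\{n_j+\psi(t+j)-h(t)\}+o(1)}.$$

Lemma 2 gives $H_{t\tau}/H_{\tau\tau}\to0$ for $t\ne\tau$. After each column is divided by its diagonal entry, the matrix tends to the identity. For large Λ, the system therefore has a solution with all $\delta_\tau>0$.

The large agent uses all shifts of the links of type $-1$, so its left side in (7) is constant in time. Choose its weight to satisfy (7). Finally, choose budgets above all total bids on the orbit. The result is a periodic orbit of the SBRD. It is nonconstant because $g$ is nonconstant. ∎

## 7 Appendix: Proof of Theorem 3

### Step 1: a circuit problem

A *circuit* is a loopless directed graph, possibly countably infinite, with in-degrees and out-degrees at most 2. An *ε-solution* assigns real numbers $\zeta_v$ to its nodes so that

$$\Big|\zeta_v-\Big(1-\sum_{u\to v}\zeta_u\Big)_+\Big|\le\varepsilon\qquad\text{for all }v.$$

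Such systems arise in directed public goods games, whose hardness was shown in [15]. We derive the version we need from Pure-Circuit [14, Cor. 2.3]. That result states that it is PPAD-hard to assign values in $\{0,1,\perp\}$ satisfying a collection of the following gates, even when each variable is an output of exactly one gate and an input of exactly one gate.

- NOT negates an input in $\{0,1\}$.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has two outputs, at least one of which is in $\{0,1\}$. Both equal the input if the input is in $\{0,1\}$.

**Lemma 3.** *For some $\varepsilon_0>0$, finding an $\varepsilon_0$-solution of a finite circuit is PPAD-hard.*

*Proof.* On $[0,1]$, a node with one input computes $1-a$, and two such nodes in series copy $a$. A node fed by two nodes of value $1-a$ computes $(2a-1)_+$. Negating its input and output gives $\min\{1,2a\}$. Composing three of these doubling maps gives any of the ramps $\rho_k(a)=\min\{1,(8a-k)_+\}$, $0\le k\le7$.

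Implement NOT by $1-\rho_3(a)$, NOR by $(1-\rho_3(a)-\rho_3(b))_+$, and PURIFY by $(\rho_2(a),\rho_5(a))$, using copies to respect the degree bound. Decode values at most $1/8$ as 0, values at least $7/8$ as 1, and the rest as ⊥.

Under exact evaluation each gate is satisfied, and the outputs required to be bits are exactly 0 or 1. Each gate is an acyclic circuit of constant size. So in an ε-solution its outputs are within $O(\varepsilon)$ of the exact evaluation at its inputs clipped to $[0,1]$. A small constant $\varepsilon_0$ suffices. ∎

### Step 2: an ideal network

Fix an odd integer $L\ge3$ and a small $\eta>0$, both chosen below. For each node $v$, create a chain with links $0,\dots,L-1$ and agents $1,\dots,L$. Link 0 is the *head*. Link $k$ has capacity $C_k=C$ for even $k$ and $C_k=C'$ for odd $k$.

Agent $k<L$ uses links $k-1$ and $k$. Agent $L$ uses link $L-1$ and the heads of the out-neighbors of $v$. We call $P_k$ the price of link $k$. We write $P_L$ for the sum of the prices of those heads, and put $C_L=C$.

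The *base point* has rates $r_k=C/4$ for odd $k$ and $r_k=C/8$ for even $k$. Its prices are $P_0=P_L=0$ and $P_1=\dots=P_{L-1}=1$. Choose the weights $a_k>0$ so that

$$\Delta_k(x_k,P)=\frac{P_{k-1}}{C_{k-1}-x_k}+\frac{P_k}{C_k-x_k}-a_kx_k^{-\alpha}$$

vanishes at the base point. Here $0^{-\alpha}$ means ∞ for $\alpha>0$ and 1 for $\alpha=0$.

Give each link other than the head a *residual capacity* $b=3C/8$. Give the head the residual capacity $b=(1+d_v)C/4-\eta$, where $d_v$ is the in-degree of $v$. An *ideal equilibrium* consists of nonnegative rates and prices such that:

- $\Delta_k\ge0$ for each agent, with equality if its rate is positive;
- the load of each link is at most $b$, with equality if its price is positive.

**Lemma 4.** *There are $L$ and a rational η such that, for every circuit and every ideal equilibrium, the numbers $\zeta_v=(C/4-x_L^{(v)})/\eta$ form an $(\varepsilon_0/3)$-solution.*

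*Proof.* **Reference solutions.** For $(\xi,\pi)$ near $(0,0)$, put $x_k'=r_k+(-1)^k\xi$ and $P_L'=\pi$. Solve $\Delta_k=0$ successively for $P'_{L-1},\dots,P_0'$. The inner prices stay near 1, and $P_0'=F(\xi,\pi)$ is smooth with $F(0,0)=0$.

At the base point, the equation $\Delta_k=0$ makes $P_{k-1}$ a function of $x_k$ and $P_k$. Its derivative in $x_k$ is negative, and its derivative in $P_k$ is $-(C_{k-1}-r_k)/(C_k-r_k)$. By the chain rule, $\partial_\xi F(0,0)=\beta$ is a sum of positive terms, and $\partial_\pi F(0,0)=-\mu$, where

$$\mu=\left(\frac67\cdot\frac{C'-C/8}{C'-C/4}\right)^{(L-1)/2}.$$

The base of this power is less than 1 because $C'>C$. Fix $L$ with $16\mu\le\varepsilon_0/3$. In a neighborhood of the origin that does not depend on η,

$$\beta/2\le\partial_\xi F\le2\beta,\qquad-2\mu\le\partial_\pi F<0.\tag{11}$$

Take η small enough that $[0,20\eta]\times[0,4\beta\eta]$ lies in this neighborhood.

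**Comparison.** Compare one chain of an ideal equilibrium with a reference solution that has $P_0',P_L'\ge0$. Call agent $k$ *high* if $x_k\ge x_k'$ and $P_{k-1}\ge P_{k-1}'$, with at least one inequality strict. Define *low* by reversing the inequalities. The function $\Delta_k$ is strictly increasing in the prices, and $\Delta_k(\cdot,P')$ is strictly increasing in the rate. This has three consequences.

- If $k$ is high, then $\Delta_k=0$ forces $P_k<P_k'$. For $k<L$, the capacity constraint gives $x_{k+1}\le x_{k+1}'$, so $k+1$ is low.
- If $k$ is low, then $\Delta_k\ge0$ forces $P_k>P_k'$. For $k<L$, link $k$ is then full, so $k+1$ is high.
- If both inequalities are equalities, the same holds for all later agents.

Since $L$ is odd, a high first agent implies $P_L<P_L'$, and a low first agent implies $P_L>P_L'$. The same argument applies from the other end of the chain.

**Conclusion.** Comparison with the base point from the other end shows that $x_L>C/4$ would imply $P_0<0$. So $x_L\le C/4$ in every chain.

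If a head has positive price, it is full, and hence $x_1\ge C/4-\eta$. Comparison with the reference solution $(\eta,0)$ then gives $P_0\le F(\eta,0)\le2\beta\eta$. Thus every chain has $P_0\le2\beta\eta$ and $P_L\le4\beta\eta$. By (11), for $0\le\xi\le20\eta$,

$$F(0,P_L)\le0,\qquad F(\xi,P_L)\ge\beta\xi/2-8\mu\beta\eta.\tag{12}$$

So $F(\xi,P_L)=P_0$ for some $\xi\in[0,20\eta]$. Relative to this reference solution, the first agent can be neither high nor low. The chain therefore coincides with it. In particular, $x_1=x_L=C/4-\xi$ and $\zeta_v=\xi/\eta\ge0$.

The constraint at the head now reads $\zeta_v+\sum_{u\to v}\zeta_u\ge1$, with equality if $P_0>0$. If $P_0=0$, then (12) gives $\zeta_v\le16\mu$. In both cases the error at $v$ is at most $16\mu$. ∎

### Step 3: the game

Let $M$ be a large integer. For each link $l$ of the ideal network, put $r=C_l-b_l\in(0,C')$. Add a private link of capacity $C'$ and two agents. The *filler* uses $l$ and the private link, and has weight $Mr^\alpha/(C'-r)$. Its *rival* uses only the private link, and has weight $M(C'-r)^\alpha/r$. Round all weights to rationals, with relative error at most $1/M$. Set every reservation to $\delta=1/M$. The stated bounds on routes and links hold.

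Give all agents a large common budget $c$. By convexity of the payment, an unconstrained best response with rate $x>0$ spends at most $a_ix^{1-\alpha}$. This is bounded if $\alpha\le1$. If $\alpha>1$, then $s_{il}\le3c+1$ and (3) give $x^{-\alpha}=O(c)$, so the spending is $O(c^{1-1/\alpha})$. Thus $c$ can be chosen, depending on $M$ but not on the circuit, so that it never binds.

By (1) and (3), every NE satisfies

$$a_ix_i^{-\alpha}\le\sum_{l\in R_i}\frac{P_l}{C_l-x_i}\quad(\text{with equality if }x_i>0),\qquad\sum_{i:\,l\in R_i}x_i=C_l\Big(1-\frac\delta{P_l}\Big).\tag{13}$$

**Exact equilibria.** We claim that, for some $M$, every NE over every circuit yields a $(2\varepsilon_0/3)$-solution, with ζ defined as in Lemma 4.

Suppose not, and take counterexamples with $M\to\infty$, each rooted at a violated node. Degrees are bounded, so along a subsequence the ball of each radius around the root stabilizes. This defines a limit circuit. Along a further subsequence, each rate converges and each price converges in $[0,\infty]$.

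Fix a link $l$ of the ideal network. Let $x$ and $\tilde x$ be the rates of its filler and rival, and let $MQ$ be the price of their private link. Up to factors $1+o(1)$, (13) gives

$$\Big(\frac rx\Big)^\alpha\frac{C'-x}{C'-r}\le Q+\frac{(C'-x)P_l}{M(C_l-x)},\qquad\Big(\frac{C'-r}{\tilde x}\Big)^\alpha\frac{C'-\tilde x}{r}\le Q,$$

with equality for positive rates. The left sides are strictly decreasing, and equal 1 at $x=r$ and $\tilde x=C'-r$ respectively. We exclude three possibilities in turn.

1. Suppose $\lim x>r$. The first relation gives $\limsup Q<1$. Since $\tilde x<C'-x$, the second gives $\liminf Q>1$, a contradiction.
2. Suppose $P_l\to\infty$. By (13), the rates of the chain agents on $l$ tend to 0, while the load tends to $C_l$. Then $x\to C_l>r$, which was just excluded.
3. Suppose $\lim x<r$. Since $P_l$ is bounded, the first relation gives $\liminf Q>1$. So the private link fills, and $\lim\tilde x>C'-r$. The second relation then gives $\lim Q<1$, a contradiction.

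Hence $P_l$ has a finite limit and $x\to r$. Passing to the limit in (13) gives an ideal equilibrium whose error at the root is at least $2\varepsilon_0/3$. This contradicts Lemma 4 and proves the claim. Fix such an $M$.

**Approximate equilibria.** There is $\varepsilon>0$ such that every ε-NE over every circuit yields an $\varepsilon_0$-solution. Otherwise, take rooted counterexamples with $\varepsilon\to0$ and pass to a limit circuit as above. Bids lie in $[0,c]$, so we may assume that they converge. Each payoff depends on finitely many bids and is continuous with values in $[-\infty,\infty)$. The limit is therefore an NE with error at least $\varepsilon_0$ at the root, contrary to the choice of $M$.

The constants $L,\eta,M,c$ and ε depend only on $\alpha,C,C'$. The game has size linear in the circuit, and ζ is computable from the bids in polynomial time. Lemma 3 completes the proof. ∎
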